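\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}

\title{\bf Stronger Bounds for Online Proportionality\\ with Maximum Item Value Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online allocation of indivisible goods to $n$ agents against an adaptive adversary, when the only advance information is each agent's maximum item value. Neoh and Teh gave a $19/30$-PROP1 algorithm and asked for the optimal factor. The best impossibility bound we know of, due to Du and Sun, exceeds $0.9999$. We prove three results.

First, a deterministic algorithm guarantees $0.725$-PROP1 for all sufficiently large $n$, with any number of goods. Its potential lets agents pool their slack.

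Second, no online algorithm guarantees $0.84$-PROP1 for large $n$, even with randomization and a known number of goods. For many agents, the optimal factor therefore lies in $[0.725,0.84]$.

Third, when each good is valued by at most $\kappa<n$ agents, we improve the factor $n/(n+\kappa)$ of Neoh and Teh for every $n$. If $\kappa\le0.298n$, we obtain exact PROP1. This is impossible for large $n$ if $\kappa\ge0.84n$.
\end{abstract}

\section{Introduction}

In online fair division, goods appear one by one, and each must be given away before the next is seen. Food donations that cannot be stored are a standard example \cite{AAGW15}. A modest fairness target is \emph{proportionality up to one good} (PROP1) \cite{CFS17}: with one extra good, each of the $n$ agents should reach a $1/n$ fraction of her total value.

Even this target needs some knowledge of the future. Neoh and Teh \cite{NT26} proved that, without it, an adaptive adversary defeats every fixed approximation factor. One number per agent changes the picture. A \emph{maximum item value} (MIV) prediction reveals the largest value that an agent will have for a single good. Choo et al.\ \cite{CFK26} introduced these predictions and obtained $1/n$-PROP1. Du and Sun \cite{DS26} obtained $1/2$-PROP1, and Neoh and Teh \cite[Theorem 4.1]{NT26} independently obtained $19/30$-PROP1. The latter theorem also gives $n/(n+\kappa)$-PROP1 when at most $\kappa$ agents value any one good.

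Little is known in the other direction. Du and Sun \cite{DS26} ruled out factors above $1-1/(64\cdot518)$ using two agents, and Neoh and Teh left the optimal factor as an open problem. This raises three questions:
\begin{enumerate}
\item Is $19/30$ the limit of what MIV predictions can guarantee as $n$ grows?
\item Must a substantial part of the proportional share be lost?
\item Is any loss necessary when few agents compete for each good?
\end{enumerate}

\subsection{Our Contributions}

\paragraph{1. A factor of $29/40$ for many agents (Section~\ref{sec:alg}).}
We give a deterministic algorithm that guarantees $29/40=0.725$ for all sufficiently large $n$, without knowing the horizon. Earlier PROP1 potentials are sums of one term per agent, each depending only on that agent's state. Ours compares the whole slack vector with a fixed profile, which the agents may average among themselves. Agents in similar positions then act as a group, and a good given to one of them lowers the terms of the others.

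\paragraph{2. Impossibility of $21/25$ (Section~\ref{sec:upper}).}
For large $n$, an adaptive adversary forces a violation of $21/25$-PROP1 using $O(n)$ goods. Thus the upper bound on a factor valid for every $n$ drops from above $0.9999$ to $0.84$.

\paragraph{3. Exact PROP1 when few agents value each good (Section~\ref{sec:sparse}).}
For every $n$ and every $\kappa<n$, we improve on $n/(n+\kappa)$. That factor is always below one, whereas ours equals one for $\kappa\le0.298n$.

\medskip
We do not determine the optimal factor. Also, the threshold on $n$ in the first result is a very large absolute constant, and below it we do not improve $19/30$ on unrestricted instances.

\subsection{Related Work}

\paragraph{Online proportionality.}
Exact PROP1 is attainable when total values are known \cite{NPT26}, and Chen \cite{Che26} studies inaccurate predictions of these totals. Without predictions, Du and Sun \cite{DS26} guarantee $\Omega(1/\log(nm))$-PROP1 for $m$ goods. Randomized algorithms against non-adaptive adversaries are studied in \cite{CL26,CFK26,CTW26}.

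\paragraph{Techniques.}
The closest work is \cite{NT26}. We use its normalized slack, which builds on \cite{CFK26}, and its method of comparing the best recipient's decrease in potential with the total increase. Section~\ref{sec:sparse} applies its averaging argument to a different function. Averaging a fixed vector over permutations is the classical notion of majorization \cite{MOA11}, and separable convex minimization over such polytopes is also classical; see \cite{Fuj80}. The function behind our adversary satisfies an inequality version of the delay equation for generalized Dickman densities; see \cite{PW04}.

\section{Preliminaries}

The agents are $N=\{1,\dots,n\}$, where $n\ge2$, and the goods $G=\{g_1,\dots,g_m\}$ arrive in this order. Valuations $v_i$ are nonnegative and additive. On seeing the values of $g_t$, the algorithm irrevocably assigns it to an agent. The result is a partition $A=(A_1,\dots,A_n)$ of $G$. An \emph{adaptive adversary} may base each value vector on the earlier recipients. We write $N(g):=\{i:v_i(g)>0\}$ and $x_+:=\max\{x,0\}$. Logarithms are natural.

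\begin{definition}[$\alpha$-PROP1]
For $\alpha\in(0,1]$, an allocation is $\alpha$-PROP1 if every agent $i$ has a good $g\in G$ with $v_i(A_i\cup\{g\})\ge\alpha v_i(G)/n$. The case $\alpha=1$ is exact PROP1.
\end{definition}

\paragraph{MIV predictions and slack.}
Throughout, the algorithm is told $p_i=\max_{g\in G}v_i(g)$ for each $i$ at the start. Let $g_i^*$ be the first good of value $p_i$ to agent $i$; it can be recognized on arrival. For the current good $g_t$, put $z_i:=0$ if $p_i=0$ or $g_t=g_i^*$, and $z_i:=v_i(g_t)/p_i$ otherwise. Thus $z\in[0,1]^n$.

Given a target $\alpha$, set $\rho:=\alpha/n$. The \emph{slack} vector starts at $s_i^0:=1-\rho$. If $g_t$ goes to agent $j$, it becomes
\begin{equation}\label{eq:update}
s^t:=s^{t-1}-\rho z+z_j\mathbf e_j,
\end{equation}
where $\mathbf e_j$ is the $j$th unit vector.

\begin{lemma}[\cite{CFK26,NT26}]\label{lem:slack}
If $s_i^m\ge0$ for every $i$, then the allocation is $\alpha$-PROP1.
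\end{lemma}
\begin{proof}
Summing the updates gives $p_is_i^m=v_i(A_i\cup\{g_i^*\})-\rho v_i(G)$.
\end{proof}

\section{A $29/40$-PROP1 Guarantee for Many Agents}\label{sec:alg}

Set
\[
\alpha:=\frac{29}{40},\qquad \gamma:=\frac6{25},\qquad a:=\sqrt{1-\alpha},\qquad \beta:=\sqrt n.
\]
We represent a slack $s$ by the position $e^{-\gamma s}$, so positive slacks correspond to positions below one. Let $\mu$ be the measure with density $2y$ on $[a,1]$. Its total mass is $\alpha$. Its mean on an interval $[k,R]$ is $R\,h(k/R)$, where
\[
h(x):=\frac{2(1+x+x^2)}{3(1+x)}
\]
is increasing. Direct evaluation gives
\begin{equation}\label{eq:constants}
0.524<a<0.5245,\qquad 0.7866<e^{-\gamma}<0.7867<h(a)<0.787.
\end{equation}

\paragraph{From individual slacks to a shared profile.}
Let $a_r:=\sqrt{a^2+r\rho}$ for $r=0,\dots,n$. Each \emph{cell} $I_r:=[a_{r-1},a_r]$ has mass $\rho$ and length $\rho/(a_{r-1}+a_r)<\rho$. Let $b_r$ be the mean of $\mu$ on $I_r$, and let $P$ be the convex hull of all permutations of $(b_1,\dots,b_n)$. Define
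\begin{equation}\label{eq:potential}
\Phi(s):=\min_{y\in P}\ \sum_{i\in N}\left(\frac{e^{-\gamma s_i}}{y_i}\right)^{\beta}.
\end{equation}
The polytope $P$ contains the constant vector with entries $h(a)$, which will make the initial potential small. Since all coordinates in $P$ are below one, $\Phi(s)<1$ forces every slack to be positive.

\paragraph{Allocation rule.}
Give $g_t$ to an agent $j$ minimizing $\Phi(s^{t-1}-\rho z+z_j\mathbf e_j)$, choosing the smallest index in a tie.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that, for every $n\ge n_0$, this rule returns a $29/40$-PROP1 allocation against adaptive adversaries. The number of goods is arbitrary and need not be known.
\end{theorem}

We show that $\Phi$ never increases. The proof has three steps. We first attach a convex function $f$ to the minimizer in \eqref{eq:potential}. We then bound each recipient's decrease in terms of $f$. Finally, we show that the largest decrease covers the total increase.

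\subsection{The Structure of the Minimizer}

Fix a slack vector $s$ and $z\in[0,1]^n$, and put $u:=s-\rho z$. Let $(y_i)_{i\in N}$ attain $\Phi(u)$, and define
\[
\phi_i:=(e^{-\gamma u_i}/y_i)^\beta,\qquad w_i:=\phi_i/y_i>0.
\]
Sort these weights as $w_{(1)}\le\dots\le w_{(n)}$. Let $f$ be the continuous function that vanishes on $(-\infty,a]$ and has slope $w_{(r)}$ on $I_r$. It is convex. A \emph{piece} is a maximal subinterval of $[a,1]$ on which $f$ is affine.

\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}[(i)]
\item There is a random permutation $\sigma$ such that, for every $i$, $y_i=\E[b_{\sigma(i)}]$ and $w_i=w_{(\sigma(i))}$ with probability one.
\item Let $J$ be a piece of slope $w$. If $w_i=w$, then $y_i$ lies in the interior of $J$. Every bounded $\psi$ that is convex on this interior satisfies
$\rho\sum_{i:w_i=w}\psi(y_i)\le\int_J\psi\,d\mu$.
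\item $\Phi(u)-\Phi(s)\le\beta\rho\sum_iw_iy_i\gamma z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of the objective in $y_i$ is $-\beta w_i$. Optimality therefore gives
\begin{equation}\label{eq:opt}
\sum_iw_i(y_i'-y_i)\le0\qquad\text{for all }y'\in P.
\end{equation}
Write the minimizer as an average of permutations of $b$. By \eqref{eq:opt}, each permutation used maximizes $\sum_iw_ib_{\sigma(i)}$. Since $b_1<\dots<b_n$, it sorts the weights. This proves (i).

For (ii), draw $Y_i$ from the normalized restriction of $\mu$ to $I_{\sigma(i)}$, so that $\E[Y_i]=y_i$. Under every realization of $\sigma$, the agents of weight $w$ occupy exactly the cells of $J$. Hence their $y_i$ are interior to $J$, and $\rho\sum_{i:w_i=w}\E[\psi(Y_i)]=\int_J\psi\,d\mu$. Now apply Jensen's inequality.

For (iii), the function $(s_i,y_i)\mapsto\exp(-\beta\gamma s_i-\beta\log y_i)$ is jointly convex. Its tangent plane at $(u_i,y_i)$ gives, for every $y'\in P$,
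\[
\sum_i(e^{-\gamma s_i}/y_i')^\beta\ge\Phi(u)-\beta\gamma\rho\sum_i\phi_iz_i-\beta\sum_iw_i(y_i'-y_i).
\]
Use \eqref{eq:opt} and minimize over $y'$.
\end{proof}

\subsection{The Recipient's Decrease}

Define
\[
\Delta_j:=f(y_j)-f(y_je^{-\gamma z_j}),\qquad M:=\max_j\Delta_j,\qquad \varepsilon_n:=2(\beta+1)\rho.
\]
Since $\varepsilon_n\to0$, we may assume $\varepsilon_n<1$.

\begin{lemma}\label{lem:gain}
For every agent $j$, we have $\Phi(u+z_j\mathbf e_j)\le\Phi(u)-\beta(1-\varepsilon_n)\Delta_j$.
\end{lemma}

\begin{proof}
We move $j$ to a lower cell, which spreads her gain over the agents she passes. Put
\[
\delta:=y_j(1-e^{-\gamma z_j}),\qquad \tau_j:=\min\{\delta,\rho\},\qquad y_j':=\max\{b_1,\ y_j-\delta+\tau_j\}\le y_j.
\]
Let $f_0$ be the continuous function that vanishes below $b_1$ and has slope $w_{(r)}$ on $[b_r,b_{r+1}]$. Let $\ell,\dots,\ell'$ be the ranks of weight $w_j$. Then $f_0$ is affine on $[b_\ell,b_{\ell'}]$, so $\E[f_0(b_{\sigma(j)})]=f_0(y_j)$.

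Choose a random rank $r\le\sigma(j)$ with $\E[b_r]=y_j'$ as follows. If $y_j'\ge b_\ell$, use an independent coin to choose between $\ell$ and $\sigma(j)$. Otherwise, randomize between two consecutive ranks, both at most $\ell$. In either case $b_r$ stays in an interval on which $f_0$ is affine, so $\E[f_0(b_r)]=f_0(y_j')$.

Modify $\sigma$ by giving rank $r$ to $j$ and moving the agents of ranks $r,\dots,\sigma(j)-1$ up by one. Taking expectations gives a point $y'\in P$ whose $j$th coordinate is $y_j'$. For $i\ne j$, the change $\tau_i:=y_i'-y_i$ lies in $[0,2\rho]$, and
\[
\sum_{i\ne j}w_i\tau_i=\E[f_0(b_{\sigma(j)})-f_0(b_r)]=f_0(y_j)-f_0(y_j-\delta+\tau_j).
\]
By convexity, $w_j\tau_j\ge f(y_j)-f(y_j-\tau_j)$. If $\delta\le\rho$, the right side is $\Delta_j$. Suppose instead that $\delta>\rho$. Cells have length below $\rho$, so $f_0'(y)\ge f'(y-\rho)$ for almost every $y\le b_n$. The displayed sum is then at least $f(y_j-\rho)-f(y_j-\delta)$. In both cases,
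\begin{equation}\label{eq:transfer}
\sum_{i\in N}w_i\tau_i\ge\Delta_j.
\end{equation}

Evaluate the objective in \eqref{eq:potential} at $u+z_j\mathbf e_j$ and $y'$. The term of $i\ne j$ is $\phi_i(1+\tau_i/y_i)^{-\beta}$. The term of $j$ is $\phi_j((y_j-\delta)/y_j')^\beta\le\phi_j(1+\tau_j/y_j)^{-\beta}$. Every ratio $x=\tau_i/y_i$ lies in $[0,4\rho]$, and for such $x$,
\[
(1+x)^{-\beta}\le1-\beta x+\tfrac12\beta(\beta+1)x^2\le1-\beta(1-\varepsilon_n)x.
\]
Summing over the agents and using \eqref{eq:transfer} proves the lemma.
\end{proof}

\subsection{Comparing the Total Increase with the Largest Decrease}

\begin{lemma}\label{lem:loss}
We have $\rho\sum_iw_iy_i\gamma z_i\le(1-1/2000)M$.
\end{lemma}

\begin{proof}
If $M=0$, then $z=0$, because every $y_i$ exceeds $a$. Assume $M>0$. The continuous function $f(y)-f(e^{-\gamma}y)$ is strictly increasing on $[a,1]$. It vanishes at $a$ and is at least $M$ at $1$. Hence it equals $M$ at a unique $S\in(a,1]$.

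Write $f^{-1}$ for the inverse of $f$ on $[a,1]$, and define
\[
T(y):=\begin{cases}\gamma,&y\le S,\\ \log y-\log f^{-1}(f(y)-M),&y>S.\end{cases}
\]
Then $T\le\gamma$. Since $z_i\le1$ and $\Delta_i\le M$, we have $\gamma z_i\le T(y_i)$. It thus suffices to bound
\[
L:=\rho\sum_iw_iy_iT(y_i).
\]

\emph{Step 1: replacing the agents by $\mu$.}
On the part of any piece above $S$, the function $yT(y)$ is convex. Indeed, $f^{-1}(f(y)-M)$ is concave there, while $(y,x)\mapsto y\log(y/x)$ is jointly convex and decreasing in $x$.

Let $[k_1,k_2]$ be the piece with $k_1<S\le k_2$. Let $R$ be the largest point of $[S,k_2]$ such that the mean of $\mu$ on $[k_1,R]$ is at most $S$. We claim that
\begin{equation}\label{eq:integral}
L\le\int_a^R\gamma yf'(y)\,d\mu(y)+\int_R^1yT(y)f'(y)\,d\mu(y).
\end{equation}
Apply Lemma~\ref{lem:structure}(ii) with $\psi(y)=\gamma y$ on the pieces contained in $[a,R]$, and with $\psi(y)=yT(y)$ on those contained in $[k_2,1]$. If $R=k_2$, this proves the claim.

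If $R<k_2$, the piece $[k_1,k_2]$ remains. Here the mean on $[k_1,R]$ equals $S$, and $S<R$. On $[k_1,R]$, let $\psi$ be the line through $(S,\gamma S)$ and $(R,RT(R))$. On $[R,k_2]$, let $\psi(y)=yT(y)$. The line has slope at most $\gamma$, so it dominates $yT(y)$ on $[k_1,S]$. By convexity, it also dominates $yT(y)$ on $(S,R]$, and its slope is at most the left derivative of $yT(y)$ at $R$. Thus $\psi$ is a convex upper bound on $yT(y)$ throughout the piece. Moreover,
\[
\int_{k_1}^R\psi\,d\mu=\gamma S\,\mu([k_1,R])=\int_{k_1}^R\gamma y\,d\mu(y).
\]
Applying Lemma~\ref{lem:structure}(ii) to $\psi$ completes the proof of \eqref{eq:integral}.

\emph{Step 2: evaluating the integrals.}
Write $f(y)=\sum_k\lambda_k(y-k)_+$, where $k$ ranges over the left endpoints of the pieces and $\lambda_k>0$. Put $\theta:=1-e^{-\gamma}$ and, for $k<S$, put $\delta_k:=\min\{S-k,\theta S\}$. The definition of $S$ gives
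\begin{equation}\label{eq:M}
M=\sum_{k<S}\lambda_k\delta_k.
\end{equation}
No $k$ lies in $[S,R)$, so the first integral in \eqref{eq:integral} equals $\frac{2\gamma}3\sum_{k<S}\lambda_k(R^3-k^3)$.

For $x\in[R,1]$, let $W(x):=\int_x^1T(y)f'(y)\,dy$. Substituting $\xi=f(y)$, and then using $f^{-1}\le1$ and Fubini's theorem, we get
\begin{align*}
W(x)&=\int_{f(1)-M}^{f(1)}\log f^{-1}(\xi)\,d\xi-\int_{f(x)-M}^{f(x)}\log f^{-1}(\xi)\,d\xi\\
&\le M\log\frac1x+\int_{f(x)-M}^{f(x)}\log\frac{x}{f^{-1}(\xi)}\,d\xi\\
&=M\log\frac1x+\int_0^x\frac{(M-f(x)+f(x-\zeta))_+}{x-\zeta}\,d\zeta.
\end{align*}
Since $x-k\ge\delta_k$, we have $f(x)-f(x-\zeta)\ge\sum_{k<S}\lambda_k\min\{\zeta,\delta_k\}$. By \eqref{eq:M}, the last numerator is therefore at most $\sum_{k<S}\lambda_k(\delta_k-\zeta)_+$. Also, $\delta_k/x\le\theta<0.2134$, so
\[
\int_0^{\delta_k}\frac{\delta_k-\zeta}{x-\zeta}\,d\zeta
=\frac{\delta_k^2}{x}\sum_{l\ge0}\frac{(\delta_k/x)^l}{(l+1)(l+2)}
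\le\frac{\delta_k^2}{2x}\left(1+\frac\theta3+\frac{\theta^2}{6(1-\theta)}\right)
\le1.081\,\frac{\delta_k^2}{2x}.
\]
Integrating by parts, the second integral in \eqref{eq:integral} is
\[
2R^2W(R)+\int_R^14xW(x)\,dx\le M(1-R^2)+1.081\,(2-R)\sum_{k<S}\lambda_k\delta_k^2,
\]
where we used $2R^2\log(1/R)+\int_R^14x\log(1/x)\,dx=1-R^2$. Altogether,
\begin{equation}\label{eq:bracket}
L\le\sum_{k<S}\lambda_k\delta_k\left[1-R^2+1.081\,\delta_k(2-R)+\frac{2\gamma(R^3-k^3)}{3\delta_k}\right].
\end{equation}

\emph{Step 3: bounding each bracket.}
Fix $k<S$, and set $x:=k/R\in[a,1)$ and $d:=\delta_k/R$. Since $1/R\le x/a$, the bracket in \eqref{eq:bracket} is at most $1-R^2+R^2Q(x,d)$, where
\begin{equation}\label{eq:Q}
Q(x,d):=1.081\,d\left(\frac{2x}a-1\right)+\frac{2\gamma(1-x^3)}{3d}.
\end{equation}
As $k\le k_1$, the choice of $R$ gives $h(x)\le S/R\le1$. Hence
\begin{equation}\label{eq:range}
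\min\{h(x)-x,\ \theta h(x)\}\le d\le\min\{1-x,\ \theta\}.
\end{equation}
Appendix~\ref{app:Q} shows that $Q(x,d)\le0.998$ in this range. Each bracket is thus at most $1-0.002a^2<1-1/2000$, and \eqref{eq:M} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The average of all permutations of $b$ has every entry equal to $h(a)$. Hence
\[
\Phi(s^0)\le n\left(\frac{e^{-\gamma(1-\rho)}}{h(a)}\right)^{\sqrt n},
\]
which tends to zero by \eqref{eq:constants}. Choose $n_0$ so that $\Phi(s^0)<1$ and $\varepsilon_n\le1/2000$ for all $n\ge n_0$.

Consider any slack vector $s$ and any current good, and let $j$ satisfy $\Delta_j=M$. Lemmas~\ref{lem:structure}(iii), \ref{lem:gain} and~\ref{lem:loss} give
\[
\Phi(s-\rho z+z_j\mathbf e_j)\le\Phi(s)+\beta\left(1-\frac1{2000}\right)M-\beta(1-\varepsilon_n)M\le\Phi(s).
\]
The rule does at least as well as this recipient, however the good was chosen. Therefore $\Phi(s^m)<1$. All final slacks are positive, and Lemma~\ref{lem:slack} applies.
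\end{proof}

\section{Impossibility of $21/25$-PROP1}\label{sec:upper}

We state the bound with the parameter $\kappa$. Taking $\kappa=n$ rules out $21/25$-PROP1 for large $n$. Taking $\alpha=1$ rules out exact PROP1 for large $n$ and $\kappa\ge0.84n$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa_0$ with the following property. Let $n\ge\kappa\ge\kappa_0$ and $\alpha\in(0,1]$ satisfy $\alpha\kappa\ge\frac{21}{25}n$. Then an adaptive adversary forces every deterministic or randomized online algorithm to violate $\alpha$-PROP1 with probability one. This holds even if
\begin{enumerate}[(i)]
\item exact MIV predictions are given;
\item the number of goods is $O(\kappa)$ and is announced at the start; and
\item $|N(g)|\le\kappa$ for every good $g$.
\end{enumerate}
\end{theorem}

The adversary keeps a counter for each agent, with a large counter certifying a small slack. It chooses values so that the recipient's counter falls by at most one while all other counters grow geometrically. The next lemma supplies the conversion between counters and slacks.

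\begin{lemma}\label{lem:q}
There is a nonincreasing function $q:(0,\infty)\to(0,\infty)$ such that
\begin{enumerate}[(i)]
\item $cq(c)\le8$ for all $c>0$, with equality for $c\le8$;
\item $cq(c)/8\le\int_{c-1}^cq(x)\,dx$ for all $c>1$; and
\item $\int_{9.53}^\infty q(x)\,dx>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(c):=1.032\,e^{-(c-7.43)^2/10}$. Set $q(c):=8/c$ for $c\le8$ and $q(c):=\varphi(c)$ for $c>8$. Using $c/8\le e^{(c-8)/8}$ and completing the square,
\[
\frac{c\varphi(c)}8\le1.032\exp\left(\frac{7.43-8}8+\frac{10}{256}\right)<1.032\,e^{-0.032}<1.
\]
This proves (i). It also shows that $q$ is nonincreasing and that $q\ge\varphi$.

For $c\le8$, statement (ii) follows from monotonicity. For $c>8$, Jensen's inequality gives
\[
\int_{c-1}^cq(x)\,dx\ge\varphi(c)\int_0^1e^{(2\zeta(c-7.43)-\zeta^2)/10}\,d\zeta
\ge\varphi(c)\,e^{(c-10)/10}\,e^{(2.57-1/3)/10}.
\]
The first exponential on the right is at least $c/10$. The second exceeds $5/4$, since its exponent exceeds $0.2236>\log(5/4)$. This proves (ii).

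Finally, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields
\[
\int_{2.1}^\infty e^{-x^2/10}\,dx\ge\frac{\sqrt{10\pi}}2-\left(2.1-\frac{2.1^3}{30}+\frac{2.1^5}{1000}\right)>2.8024-1.8322>0.97.
\]
As $1.032\cdot0.97>1$, statement (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho=\alpha/n$, so that $0.84\le\rho\kappa\le1$. Fix an absolute constant $U$ with $\int_{9.53}^Uq(x)\,dx\ge1$, and define $H(c):=\int_c^Uq(x)\,dx$. Then $H(0)=+\infty$, and $H(c)<0$ for $c>U$.

Only agents $1,\dots,\kappa$ have positive values; call them \emph{active}. The first good is worth one to each of them, and no later value exceeds one. The predictions $p_i=1$ for active agents and $p_i=0$ for the rest are therefore exact. With $G'$ the set of goods seen so far, write
\[
x_i:=1+v_i(A_i)-\rho v_i(G').
\]
An active agent with $x_i<0$ violates $\alpha$-PROP1 on $G'$.

The adversary keeps counters $c_i\ge0$ for the active agents, with $x_i\le H(c_i)$. After the first good, set $c_i:=0$ if $i$ received it and $c_i:=9.53$ otherwise. The invariant holds by the choice of $U$.

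While all counters are at most $U$, present a good of value $z_i:=c_iq(c_i)/8\in[0,1]$ to each active agent, with $z_i:=1$ if $c_i=0$. Update the counters as follows.
\begin{itemize}
\item If $i$ receives the good, replace $c_i$ by $(c_i-1)_+$. Her $x_i$ rises by at most $z_i$. The invariant is preserved by Lemma~\ref{lem:q}(ii) if $c_i>1$, and by $H(0)=+\infty$ otherwise.
\item If $i$ does not receive the good, replace $c_i$ by $(1+\rho/8)c_i$. A zero counter stays zero. Otherwise, since $q$ is nonincreasing, $H(c_i)$ falls by at most $\rho c_iq(c_i)/8=\rho z_i$. This is exactly the fall in $x_i$.
\end{itemize}

Let $C$ be the sum of the counters. Initially $C\ge9.53(\kappa-1)$. Whenever this inequality holds, the next step increases $C$ by at least
\[
\frac\rho8(C-U)-1\ge\frac{0.84\cdot9.53}8-1-\frac{9.53+U}{8\kappa}=0.00065-\frac{9.53+U}{8\kappa}.
\]
For a suitable $\kappa_0$, this is at least $1/2000$. Some counter must therefore exceed $U$ within $\lceil2000\,U\kappa\rceil$ steps, and that agent has $x_i<0$.

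The adversary announces $m=1+\lceil2000\,U\kappa\rceil$ and presents worthless goods once the violation occurs. The argument covers every sequence of recipients, and hence every outcome of an algorithm's random choices.
\end{proof}

\section{Exact PROP1 When Few Agents Value Each Good}\label{sec:sparse}

Suppose the algorithm knows a bound $\kappa\ge1$ on $|N(g)|$. The factor $n/(n+\kappa)$ in \cite{NT26} comes from a sum of reciprocal slacks. A function that decays faster has a smaller initial sum, at the price of larger receiving probabilities. Only $\kappa$ agents incur that price in each round. For a parameter $\eta>0$, set
\[
F(x):=\frac{\eta}{e^{\eta x}-1},\qquad
\alpha:=\min\left\{1,\frac{n(e^\eta-1)}{\eta(n+\kappa e^\eta)}\right\},\qquad \rho:=\frac\alpha n.
\]

\paragraph{Allocation rule.}
Give $g_t$ to an agent minimizing the resulting value of $\Psi^t:=\sum_iF(s_i^t+\rho)$.

\begin{theorem}\label{thm:sparse}
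For every $n\ge2$ and $\eta>0$, this rule returns an $\alpha$-PROP1 allocation against adaptive adversaries, without knowing the horizon. In particular:
\begin{enumerate}[(i)]
\item if $\kappa<n$, then $\alpha>n/(n+\kappa)$ for all sufficiently small $\eta$; and
\item if $\kappa\le0.298n$, then $\eta=\log6$ gives exact PROP1.
\end{enumerate}
\end{theorem}

\begin{proof}
The choice of $\alpha$ ensures that
\begin{equation}\label{eq:budget}
\frac{\kappa\eta}{1-e^{-\eta}}+nF(1)\le\frac1\rho.
\end{equation}
We show by induction that all slacks are positive and $\Psi^t\le nF(1)$. This is clear for $t=0$. Assume it at time $t-1$ and put $x_i:=s_i^{t-1}+\rho$. Since $x_i-\rho z_i>0$, every candidate value of $\Psi^t$ is defined.

For an agent with $z_i>0$, the receiving probability that keeps her expected term unchanged is
\begin{align*}
\pi_i&:=\frac{F(x_i-\rho z_i)-F(x_i)}{F(x_i-\rho z_i)-F(x_i+(1-\rho)z_i)}\\
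&=\frac{1-e^{-\eta\rho z_i}}{1-e^{-\eta z_i}}\left(1+\frac{1-e^{-\eta(1-\rho)z_i}}{\eta}F(x_i)\right)
\le\rho\left(\frac{\eta}{1-e^{-\eta}}+F(x_i)\right).
\end{align*}
The inequality uses $1-e^{-\eta\rho z_i}\le\eta\rho z_i$ and the monotonicity of $x/(1-e^{-x})$. At most $\kappa$ agents have $z_i>0$, so these probabilities sum to at most one by \eqref{eq:budget}. Assigning the remaining probability arbitrarily cannot raise any expected term. Some recipient therefore gives $\Psi^t\le\Psi^{t-1}$, and so does the rule.

By \eqref{eq:budget}, every agent now satisfies
\[
F(s_i^t+\rho)\le nF(1)<\frac1\rho-\eta\le\frac{\eta}{1-e^{-\eta\rho}}-\eta=F(\rho).
\]
Since $F$ is decreasing, $s_i^t>0$. This completes the induction, and Lemma~\ref{lem:slack} gives $\alpha$-PROP1.

For (i), as $\eta\to0$,
\[
\alpha=\frac n{n+\kappa}\left(1+\frac{n-\kappa}{2(n+\kappa)}\,\eta+O(\eta^2)\right).
\]
For (ii), it suffices to note that $(1+6\cdot0.298)\log6<5$.
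\end{proof}

\section{Conclusion}

With exact MIV predictions and sufficiently many agents, the optimal PROP1 factor against adaptive adversaries lies between $29/40$ and $21/25$. Exact PROP1 is attainable when each good is valued by at most $0.298n$ agents, but not in general when $0.84n$ agents may value it.

Both gaps remain open. Can another profile, or another way of averaging slacks, reach $3/4$? Can the factor $29/40$ be guaranteed for every number of agents?

\appendix

\section{The Numerical Bound Used in Section~\ref{sec:alg}}\label{app:Q}

\begin{lemma}
If $x\in[a,1)$ and $d$ satisfies \eqref{eq:range}, then the function in \eqref{eq:Q} satisfies $Q(x,d)\le0.998$.
\end{lemma}

\begin{proof}
The function $Q$ is convex in $d>0$, so it suffices to check the four values appearing in \eqref{eq:range}. We do so for every $x\in[a,1)$. By \eqref{eq:constants},
\[
\frac2a<3.82,\qquad 0.2133<\theta<0.2134,\qquad 1.081\,\theta<0.2307,\qquad 1.124<\frac\gamma\theta<1.1252.
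\]

\emph{Case 1: $d=h(x)-x$.}
Put $\xi:=1-x\le1/2$. Then
\[
d=\frac{(1-x)(2+x)}{3(1+x)}\le\xi\left(\frac12+\frac\xi9\right),\qquad
\frac{1-x^3}{3d}=x^2+2-\frac3{2+x}\le2-\frac73\xi+\xi^2.
\]
Consequently,
\begin{align*}
Q&\le1.081\,\xi\left(\frac12+\frac\xi9\right)(2.82-3.82\xi)+0.48\left(2-\frac73\xi+\xi^2\right)\\
&\le0.96+0.41\xi-1.23\xi^2<0.995.
\end{align*}

\emph{Case 2: $d=\theta h(x)$.}
Here
\[
Q=1.081\,\theta h(x)\left(\frac{2x}a-1\right)+\frac\gamma\theta(1-x^2).
\]
We have $h\le1$ and $h'(x)=\frac23(1-(1+x)^{-2})\le\frac12$. The derivative of this expression in $x$ is therefore at most
\[
0.2307\left(\frac{3.82x-1}2+3.82\right)-2.248x<0.77-1.8x<0.
\]
Its maximum is at $x=a$, where it is less than $0.2307\cdot0.787+1.1252\cdot0.725<0.998$.

\emph{Case 3: $d=1-x$.}
Completing the square gives
\[
Q\le1.081(1-x)(3.82x-1)+0.16(1+x+x^2)\le-3.96x^2+5.38x-0.92<0.91.
\]

\emph{Case 4: $d=\theta$.}
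The tangent bound $x^3\ge3(5/8)^2x-2(5/8)^3$ gives
\[
Q\le0.2307(3.82x-1)+0.751(1-x^3)\le0.521+0.882x-0.751x^3<0.9.\qedhere
\]
\end{proof}

\end{document}
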